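\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1:}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Anchored Stein Variational Gradient Descent\\ Can Collapse to a Point for H\"older Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

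\begin{document}
\maketitle

\begin{abstract}
Anchored Stein variational gradient descent (SVGD) never differentiates the target potential $U$, so it can be run for any continuous $U$. Its analysis by Dang, Burns and Liang assumes that $U$ is locally Lipschitz. We show that no H\"older condition of order $\alpha<1$ can replace this assumption in all dimensions.

Let $\alpha<1-2/d$, take the Gaussian kernel, and start from any finite-entropy density supported in a certain fixed ball of $\R^d$. For every small stepsize $\eta$ we construct a potential, close in $C^\alpha$ to a smooth convex reference, for which the population limit of the algorithm moves all but a fraction $\eta$ of the mass to one point by time one. The anchored kernelized Stein discrepancy stays above an explicit constant at every iteration. For one fixed $C^\alpha$ potential, the continuous flow from smooth data has a solution that becomes a Dirac mass and another that dissipates the Kullback-Leibler divergence. No such failure occurs for an Osgood modulus of continuity, or on the line.
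\end{abstract}

\section{Introduction and main result}

Stein variational gradient descent (SVGD) \cite{LiuWang} transports particles toward a target $p\propto e^{-U}$ along vector fields in a reproducing kernel Hilbert space (RKHS). Its convergence theory rests on the fact that the Kullback-Leibler (KL) divergence decreases at a rate equal to the squared kernelized Stein discrepancy (KSD). For smooth $U$, the mean-field equation is well posed \cite{LLN}, the population limit has averaged squared KSD of order $1/L$ after $L$ iterations \cite{Korba,Salim}, and $N$ particles reach order $1/N$ \cite{BBG}. Liu, Ghosh, Lu and Nowicki \cite{LGLN} recently obtained the population rate for every differentiable $U$ with a one-sided smoothness bound.

Dang, Burns and Liang \cite{DBL} go below differentiability. Following gradient-free SVGD \cite{HanLiu} and anchored Langevin dynamics \cite{GNZZ}, they take a smooth reference potential $U_0$, with density $p_0\propto e^{-U_0}$, and the anchor $a=e^{U-U_0}$. Given a kernel $k$, set
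\[
K(x,y):=\nabla_1k(y,x)-k(y,x)\nabla U_0(y),\qquad \phi[q]:=\int a(y)K(\cdot,y)\,q(dy).
\]
Anchored SVGD with stepsize $\eta$ is the iteration
\begin{equation}\label{eq:alg}
q_{\ell+1}=\bigl(\mathrm{Id}+\eta\,a\,\phi[q_\ell]\bigr)_\#q_\ell .
\end{equation}
For an empirical measure $q_0$ this is Algorithm 1 of \cite{DBL}, and for a density $q_0$ it is the population limit. The anchored KSD is the RKHS norm $\KSD_a(q\|p)=\|\phi[q]\|_{\cH^d}$.

The KL first variation formula and the KSD bound in \cite[Theorems 1.1 and 1.4]{DBL} assume that $a$ is Lipschitz. Yet $\nabla a$ appears in neither the algorithm, the discrepancy nor the first variation formula. The anchor only changes the speed at which a particle follows a smooth field. One might therefore expect a modulus of continuity for $a$ to be enough. We show that it is not, in the following setting.

\begin{assumption}\label{ass}\leavevmode
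\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item The kernel $k(x,y)=\Psi(x-y)$ is positive definite. The function $\Psi$ is even and has bounded derivatives of all orders, $\Psi(0)=1$, and $\nabla^2\Psi(0)=-hI$ with $h>0$.
\item The reference $U_0$ is smooth, its derivatives of every order $\ge1$ are bounded, $\inf U_0>0$, and $e^{-U_0}$ is integrable.
\item For some $x_*\in\R^d$, the solution of $\gamma'=-\nabla U_0(\gamma)$, $\gamma(0)=x_*$, has linearly independent derivatives $\gamma'(0),\dots,\gamma^{(d)}(0)$.
\end{enumerate}
\end{assumption}

Gaussian and inverse multiquadric kernels of any bandwidth satisfy (A1). The convex function $U_0(x)=(1+\sum_i i\,x_i^2)^{1/2}$ satisfies (A2). It satisfies (A3) at every point with no zero coordinate: $\gamma$ is a reparametrization of $s\mapsto(e^{-is}x_{*,i})_{i\le d}$, and a Vandermonde determinant applies.

\begin{theorem}\label{thm:main}
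Suppose Assumption~\ref{ass} holds. Let $d\ge3$, $0<\alpha<1-2/d$ and $\delta>0$. There is $R>0$ with the following property. Let $q_0$ be any probability density supported in $B_R(x_*)$ with $\KL(q_0\|p_0)<\infty$. For every sufficiently small $\eta>0$ there is a potential $U$, equal to $U_0$ outside $B_2(x_*)$, with
\[
\|U-U_0\|_{C^\alpha}\le\delta,
\]
such that the iterates \eqref{eq:alg} satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item $q_\ell$ has an atom of mass at least $1-\eta$ for every $\ell\ge1/\eta$;
\item $\KSD_a^2(q_\ell\|p)\ge hd/2$ for every $\ell\ge0$.
\end{enumerate}
\end{theorem}

The radius, the initial density and the H\"older bound do not depend on $\eta$. Hence neither smaller steps nor more iterations bring the worst-case error over a H\"older ball to zero, even for the best iterate. The lower bound passes to large particle systems and smooth potentials.

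\begin{corollary}\label{cor:part}
Let $q_0$ and $\eta$ be as in Theorem~\ref{thm:main}, and let $\bar L\in\mathbb N$. There is a smooth $U$, with $U-U_0$ compactly supported and $\|U-U_0\|_{C^\alpha}\le\delta$, such that the empirical measures $\mu_\ell^N$ of anchored SVGD, started from $N$ independent samples of $q_0$, satisfy
\[
\liminf_{N\to\infty}\ \min_{\ell\le\bar L}\KSD_a^2(\mu^N_\ell\|p)\ge hd/3\qquad\text{almost surely.}
\]
\end{corollary}

These instances meet the hypotheses of \cite[Theorem 1.4]{DBL} on the kernel, the potentials and the initial law. Every constant in those hypotheses, except the Lipschitz constant of $a$, is bounded independently of $\eta$ and $\bar L$.

The collapse also survives in the continuous flow
\begin{equation}\label{eq:flow}
\partial_tq_t+\div\bigl(q_t\,a\,\phi[q_t]\bigr)=0 .
\end{equation}
By a solution we mean a weakly continuous curve of probability measures satisfying \eqref{eq:flow} in distributions. Formally, KL decreases along every solution.

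\begin{corollary}\label{cor:flow}
Let $q_0$ be as in Theorem~\ref{thm:main}; it may be smooth. There is one potential $U$ with $\|U-U_0\|_{C^\alpha}\le\delta$ for which \eqref{eq:flow} has two solutions starting from $q_0$. The first is a Dirac mass for all $t\ge1$, so its KL divergence from $p$ becomes infinite. The second satisfies
\[
\KL(q_t\|p)+\int_0^t\KSD_a^2(q_s\|p)\,ds\le\KL(q_0\|p)\qquad\text{for all }t\ge0.
\]
\end{corollary}

In the other direction, a compactness argument rules out such examples slightly below Lipschitz regularity, and in dimension one.

\begin{proposition}\label{prop:pos}
Assume (A1), (A2) and $\KL(q_0\|p_0)<\infty$. Let $\mathcal U$ be the set of $U$ such that $|U-U_0|\le\delta$ and $U-U_0$ has a given concave modulus of continuity $\omega$. If $\int_0^1dr/\omega(r)=\infty$, or if $d=1$, then for every $t>0$,
\[
\limsup_{\eta\to0}\ \sup_{U\in\mathcal U}\ \frac{\eta}{t}\sum_{\ell<t/\eta}\KSD_a^2(q_\ell\|p)\le\frac{\KL(q_0\|p_0)+2\delta}{t}.
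\]
\end{proposition}

Thus, among the classes $C^\alpha$ with $0<\alpha\le1$, only the Lipschitz class admits a uniform small-step guarantee in every dimension.

\begin{remark}
In Theorem~\ref{thm:main}, $U$ depends on $q_0$ and $\eta$. In Corollary~\ref{cor:part}, $N$ tends to infinity at a fixed stepsize, so we do not treat schedules that tie $\eta$ to $N$, such as the one in \cite[Theorem 1.4]{DBL}. For fixed $d\ge2$ we leave the range $1-2/d\le\alpha<1$ open.
\end{remark}

The familiar variance collapse of SVGD \cite{Zhuo,Ba} arises when particles are few relative to the dimension. Ours occurs with infinitely many particles, already for $d=3$. The closest constructions come from transport theory. Bru\'e, Colombo and De Lellis \cite{BCD} found divergence-free Sobolev fields whose trajectories are non-unique on a set of positive measure, and Fefferman, Pooley and Rodrigo \cite{FPR} found continuous ones that change the dimension of transported sets. Kumar \cite{Kumar} built a H\"older field with a flow that sends the torus into a Cantor set. We borrow the idea of gathering mass one scale at a time from this work and from branched transport \cite{Xia}. In \cite{BCD,Kumar} the vector field is at the authors' disposal. Here only a time-independent scalar close to $1$ is free, while the direction of motion is smooth and is determined by the solution. The collapse must also be carried out by the explicit iteration, which has no choice among trajectories.

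Section~\ref{sec:prelim} fixes notation and records facts about finite differences, which are proved in Appendix~\ref{app}. Section~\ref{sec:traj} gives an overview of the proof and studies trajectories with prescribed speeds. Section~\ref{sec:anchor} constructs the anchor and proves Theorem~\ref{thm:main}. Section~\ref{sec:limits} proves the remaining statements.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and function spaces}

\begin{itemize}[leftmargin=2em]
\item \emph{(Norms).} $B_r(x)$ is a closed ball and $B_r=B_r(0)$. The $C^m$ norm is the supremum over $\R^d$ of all derivatives of order at most $m$. We write $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\alpha$ and $\|f\|_{C^\alpha}=\|f\|_\infty+[f]_\alpha$.

\item \emph{(The kernel).} Let $\cH^d$ be the $d$-fold RKHS of $k$. Under (A1) and (A2), every $C^m$ norm is continuous on $\cH^d$, and $y\mapsto K(\cdot,y)\in\cH^d$ is bounded and Lipschitz. Direct computation and the reproducing property give
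\begin{gather}
K(y,y)=-\nabla U_0(y),\qquad \nabla_1K(y,y)=hI,\label{eq:diag}\\
\langle f,K(\cdot,y)\rangle_{\cH^d}=(\div f-\nabla U_0\cdot f)(y),\qquad |\div f(y)|\le\sqrt{hd}\,\|f\|_{\cH^d}.\label{eq:repr}
\end{gather}

\item \emph{(Sequences).} We write $t_\ell=\ell\eta$ and $Df_\ell=(f_{\ell+1}-f_\ell)/\eta$. The divided difference of $f$ at the times $t_{i_0},\dots,t_{i_j}$ is $f[i_0,\dots,i_j]$.
\end{itemize}

\subsection{Finite differences}

\begin{lemma}\label{lem:diff}
The following hold with bounds independent of $\eta\in(0,1]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $Dy^\ell,\dots,D^jy^\ell$ are bounded and $g_\ell,Dg_\ell,\dots,D^jg_\ell$ are bounded in $C^j$, then $D^j[g_\ell(y^\ell)]$ is bounded.
\item If $(f_j)_{j\ge\ell}$ has $D^mf$ bounded and $S=\eta\sum_{j\ge\ell}|f_j|$, then $\sup_{j\ge\ell}|f_j|\le CS^{m/(m+1)}$.
\item Every $f[i_0,\dots,i_j]$ is a convex combination of the values $D^jf_\ell/j!$.
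\item Consider any set of sequences of vector fields $(\phi_\ell)_{\ell\le L}$, with $t_L\le1$, on which $\phi_\ell,\dots,D^m\phi_\ell$ are bounded in $C^m$. For $r\le1/2$ it contains an $r$-net, for the supremum norm on $\{0,\dots,L\}\times B_1$, of cardinality at most $\exp(Cr^{-(d+1)/m}\log(1/r))$.
\end{enumerate}
\end{lemma}

\section{Trajectories with prescribed speeds}\label{sec:traj}

\subsection{Proof overview}

A particle that runs slightly ahead of schedule meets the field $\phi[q_\ell]$ at different places. Because this field turns over time, small changes of speed can displace the particle in any direction. We use this to merge trajectories along a tree. The cloud crosses a sequence of thin slabs. In the slabs of scale $\lambda$ it consists of about $\lambda^{-d}$ atoms, and speed changes of size about $\lambda$ merge neighbouring atoms.

These speeds must be the values of one function of position. A curve in general position can avoid the $\rho$-neighbourhoods of $\lambda^{-d}$ other curves when $\lambda^{-d}\rho^{d-2}\ll1$. The speeds then extend to a $C^\alpha$ function if $\lambda\ll\rho^\alpha$. The two conditions are compatible when $\alpha<1-2/d$.

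Three difficulties remain. First, curves that merge cannot stay apart. A count of sign changes shows that their speeds agree nearly as fast as their positions (Lemma~\ref{lem:sep}). Second, the field depends on the anchor being built. We make the tree redundant enough to work for every field in a compact class (Proposition~\ref{prop:tree}), and then use a fixed point theorem. Third, a density has to be turned into atoms. The first $d$ iterations do this (Section~\ref{sec:capture}).

After a rigid motion we may assume $x_*=0$ and $\gamma'(0)=c_*e_1$ with $c_*>0$. Fix
\[
\frac d{d-2}<\beta<\frac1\alpha,\qquad \sigma:=\min\{\beta,3/2\}.
\]
We write $O(\kappa)$ for a quantity bounded by $\kappa$ times a constant depending only on $d$. Fix $\kappa\in(0,1/10)$ so small that the finitely many such terms below are less than half of each of $\beta(d-2)-d$, $\sigma-1$ and $1-\alpha\beta$. Fix an integer $m$ with
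\begin{equation}\label{eq:m}
m\ge4\beta(d+1)/\kappa^2,\qquad\alpha(1+2/m)<1.
\end{equation}
The remaining parameters $T,\theta,R,\eta\in(0,1)$ are taken sufficiently small, in this order. Only the threshold for $\eta$ depends on $q_0$. Constants $c,C$ never depend on $R$, $\eta$, the field or the scale. In Section~\ref{sec:class} they are also independent of $T$ and $\theta$.

\subsection{A compact class of fields}\label{sec:class}

Let $L=\lfloor T/\eta\rfloor$, and let $\mathcal K\subset\cH^d$ be the closed convex hull of $\{0\}\cup\{2K(\cdot,y):y\in B_1\}$. This set is compact. A \emph{profile} is a smooth function $u$ on $\R^d$ that depends only on the first coordinate and has $\|u\|_{C^m}\le\theta^2$. Given $\phi=(\phi_\ell)_{\ell=0}^L\in\mathcal K^{L+1}$, a \emph{trajectory with profile $u$} solves
\[
x^{\ell+1}=x^\ell+\eta V_\ell(x^\ell),\qquad V_\ell:=(1+u)\phi_\ell .
\]
For small $\eta$, the map $x^0\mapsto x^\ell$ is a diffeomorphism, and both it and its inverse have bounded first and second derivatives. We call it $X_\ell$ when $u=0$. Along a trajectory, put
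\[
A_\ell:=\frac{\partial x^\ell}{\partial x^0},\qquad b_\ell:=A_{\ell+1}^{-1}\phi_\ell(x^\ell).
\]
The \emph{field generated} by the trajectory is the sequence $(1+u(x^\ell))K(\cdot,x^\ell)$.

We define constants $M_1,\dots,M_m$ recursively. Suppose that $\|D^i\phi_\ell\|_{C^m}\le M_i$ for $1\le i<j$. By Lemma~\ref{lem:diff}(i), every trajectory has $Dx,\dots,D^jx$ bounded. The $j$th difference of the field it generates is then bounded in $C^m$ by a constant, which we call $M_j-1$. Let $\cF$ be the set of $\phi\in\mathcal K^{L+1}$ with
\begin{equation}\label{eq:class}
\|D^j\phi_\ell\|_{C^m}\le M_j\quad(1\le j\le m),\qquad\|\phi_\ell-K(\cdot,\gamma(t_\ell))\|_{C^1}\le\theta .
\end{equation}
It is compact and convex. It is nonempty: gradient descent on $U_0$ from $0$ is a trajectory with profile $0$ in the field it generates, and this field satisfies \eqref{eq:class} for small $\eta$, by induction on $j$.

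We take $4T\sup|K|\le1/2$. A path that starts in $B_{1/2}$ and follows $\phi\in\cF$ with speed factor at most $2$ then stays in $B_1$.

\begin{lemma}\label{lem:class}
Let $\phi\in\cF$ and consider a trajectory with $|x^0|\le\theta$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item The first coordinate of $Dx^\ell$ lies in $[c_*/2,2c_*]$.
\item If $|x^0|\le\theta^2$, the generated field satisfies \eqref{eq:class} with $M_j-1$ and $\theta/2$ in place of $M_j$ and $\theta$.
\item For every set $\mathcal N\subset\{0,\dots,L-1\}$ of $d-1$ indices there is $\nu\in\R^d$, with $|\nu|\le C$, such that
\[
\nu\cdot b_j=0\quad(j\in\mathcal N),\qquad\frac{\nu\cdot b_j}{\prod_{i\in\mathcal N}(t_j-t_i)}\ge1\quad(j\notin\mathcal N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:diag}, \eqref{eq:class} and Gr\"onwall's inequality,
$|x^\ell-\gamma(t_\ell)|\le C(|x^0|+T\theta+\theta^2+\eta)$. Parts (i) and (ii) follow when $T$, then $\theta$, then $\eta$ are small.

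For (iii), note that $DA_\ell=\nabla V_\ell(x^\ell)A_\ell$, where $\nabla V_\ell(x^\ell)=hI+O(\theta+\eta)$. Also $\phi_\ell(x^\ell)=\gamma'(t_\ell)+O(\theta+\eta)$. Hence
\[
b_\ell=\bar b(t_\ell)+O(\theta+\eta),\qquad\bar b(t):=e^{-ht}\gamma'(t).
\]
Lemma~\ref{lem:diff}(i) bounds $D^jb$ for $j\le d$. By the Arzel\`a-Ascoli theorem, $D^jb_\ell-\bar b^{(j)}(t_\ell)\to0$ for $j<d$ as $\theta,\eta\to0$, uniformly over fields and trajectories. By Lemma~\ref{lem:diff}(iii), all divided differences of $b$ of order $j<d$ are therefore as close as we wish to $\bar b^{(j)}(0)/j!$ once $T,\theta,\eta$ are small. These $d$ limiting vectors are independent by (A3).

Write $\mathcal N=\{i_1,\dots,i_{d-1}\}$ and define
$\nu\cdot y:=C_0\det(b[i_1],b[i_1,i_2],\dots,b[i_1,\dots,i_{d-1}],y)$.
Newton's interpolation formula shows that $\nu\cdot b_j=0$ on $\mathcal N$, and that the quotient in (iii) equals $\nu\cdot b[i_1,\dots,i_{d-1},j]$. This is at least $1$ for a suitable real constant $C_0$.
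\end{proof}

\subsection{Separation of merging trajectories}

Let $G=2\lceil\eta^{-1/4}\rceil$ and $\Delta_g=c_0g^{-2}$. Place adjacent closed intervals $I_1,I_2,\dots$ of lengths $(2d-1)\Delta_g$ from right to left, with $c_0$ chosen so that they fill $(c_*T/8,c_*T/4]$. \emph{Slab $g$} is $I_g\times\R^{d-1}$, and we use only $g\le G$. Trajectories cross slab $G$ first and slab $1$ last, well before step $L$.

Fix a smooth $\psi:\R\to[0,1]$ that is positive exactly on $(0,1)$. Divide $I_g$ into $2d-1$ equal pieces and put a rescaled copy of $\psi$ on each even-numbered piece. View these \emph{bumps} as functions of the first coordinate, and write $\psi_g=(\psi_{g,1},\dots,\psi_{g,d-1})$. Since $\Delta_G/\eta\to\infty$, Lemma~\ref{lem:class}(i) shows that a trajectory spends many steps in each piece, and
\begin{equation}\label{eq:bump}
c\Delta_g\le\eta\sum_j\psi_{g,i}(x^j)\le C\Delta_g .
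\end{equation}

For $\phi\in\cF$, let $x[u]$ be the trajectory with profile $u$ that \emph{ends} at $x^L[u]=X_L(0)$. Gr\"onwall's inequality, run backward, gives
\begin{equation}\label{eq:lip}
\max_\ell|x^\ell[u]-x^\ell[u']|\le C\|u-u'\|_\infty
\end{equation}
with $C$ independent of $\theta$. As $x^0[0]=0$, we have $|x^0[u]|\le C\theta^2\le\theta$, so Lemma~\ref{lem:class} applies. Likewise, $x[u]$ is a $C$-Lipschitz function of $\phi$ for the supremum norm on $\{0,\dots,L\}\times B_1$.

Take two profiles $u,u'$. Put $x=x[u]$, $x'=x[u']$, $f_j=(u'-u)(x'^j)$ and $S_\ell=\eta\sum_{\ell\le j<L}|f_j|$. The difference $\zeta^j=x'^j-x^j$ satisfies $\zeta^L=0$, $|\zeta^j|\le CS_j$, and
\[
\zeta^{j+1}=(I+\eta\nabla V_j(x^j))\zeta^j+\eta f_j\phi_j(x^j)+\eta\,O\bigl(|\zeta^j|^2+|f_j||\zeta^j|\bigr).
\]
Multiply by $A_{j+1}^{-1}$ and sum. With $A$ and $b$ taken along $x$, this gives
\begin{equation}\label{eq:lin}
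A_\ell^{-1}(x'^\ell-x^\ell)=-\eta\sum_{\ell\le j<L}f_jb_j+O(S_\ell^2).
\end{equation}

\begin{lemma}\label{lem:sep}
Let $u'-u=z\cdot\psi_g$ with $|z|\le c\Delta_g^d$, where $c$ is small. Let $x'^\ell$ have first coordinate at least $c_*T/16$, let $\ell'$ be any index, and put $r=|x'^\ell-x^{\ell'}|$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item We have $|f_\ell|^{1+2/m}\le C\Delta_g^{-d}r$.
\item If $x'^\ell$ lies to the left of all bumps of slab $g$, then $|z|\le C\Delta_g^{-d}r$.
\item If instead $u'-u=z\cdot(\psi_g,\psi_{g+1,1})$ with $z\in\R^d$ and $|z|\le c\Delta_g^d$, then $|z|\le C\Delta_g^{-d}|x'^0-x^0|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_g$ and $S=S_\ell$.

\step{Parts i and ii} We may assume $S>0$. Choose $d-1$ distinct indices as follows. The first is $\ell-1$. There are $d-2$ gaps between consecutive bumps. If the coefficients on the two sides of a gap have opposite signs, counting $0$ as positive, take an index at which $x'$ is in the middle third of the gap. Otherwise take an index less than $d$. Let $\nu$ be given by Lemma~\ref{lem:class}(iii). The numbers $f_j\,\nu\cdot b_j$, $j\ge\ell$, all have one sign, and $|\nu\cdot b_j|\ge c\Delta^{d-2}(t_j-t_{\ell-1})$ whenever $j\ge\ell$ and $f_j\ne0$.

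Let $\tau=t_{\ell'}-t_\ell$. By Lemma~\ref{lem:class}(i), $|\tau|\le C(r+S)$. Since $D^2x$ is bounded and $\tau\in\eta\mathbb Z$,
\[
x^{\ell'}-x^\ell=\tau Dx^{\ell-1}+O(\tau^2).
\]
The vector $A_\ell^{-1}Dx^{\ell-1}$ is a multiple of $b_{\ell-1}$, so $\nu$ annihilates it. Applying $\nu$ to $A_\ell^{-1}(x'^\ell-x^{\ell'})$ and using \eqref{eq:lin}, we get
\[
\Delta^{d-2}\,\eta\sum_{j\ge\ell}|f_j|(t_j-t_{\ell-1})\le C(r+S^2).
\]
Let $f_*=\max_{j\ge\ell}|f_j|\le|z|$. The indices with $t_j-t_{\ell-1}\le S/(2f_*)$ contribute at most half of $S$, so the left side is at least $\Delta^{d-2}S^2/(4f_*)$. As $f_*\le c\Delta^d$, we can absorb the term $CS^2$ and obtain
\begin{equation}\label{eq:key}
S^2\le C\Delta^{2-d}f_*\,r.
\end{equation}
The sequence $f_j$ vanishes well before $j=L$. Extended by zero, it has bounded $m$th differences by Lemma~\ref{lem:diff}(i). Lemma~\ref{lem:diff}(ii) gives $f_*^{1+1/m}\le CS$, and \eqref{eq:key} yields (i). In case (ii), \eqref{eq:bump} gives $S\ge c\Delta|z|$, and \eqref{eq:key} yields the claim.

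\step{Part iii} There are now $d$ bumps and $d-1$ gaps, all of length comparable to $\Delta$. Choose one index per gap by the same rule. Applying $\nu$ to \eqref{eq:lin} at $\ell=0$ gives $\Delta^{d-1}S_0\le C(|x'^0-x^0|+S_0^2)$. By \eqref{eq:bump}, $S_0$ is comparable to $\Delta|z|$, which proves (iii).
\end{proof}

\section{Construction of the anchor}\label{sec:anchor}

\subsection{A random tree of profiles}

Define
\[
\lambda_n=R^{(1+\kappa)^n},\qquad J_n=\lceil\lambda_n^{-\kappa^2}\rceil,\qquad\epsilon_n=J_n\lambda_{n-1},\qquad\rho_n=\lambda_n^\beta .
\]
For small $R$ the sequence $\epsilon_n$ decreases, and
\begin{equation}\label{eq:scales}
\lambda_n\le\epsilon_n\le\lambda_n^{1-2\kappa},\qquad J_1\cdots J_n\le\lambda_n^{-4\kappa}.
\end{equation}
Moreover, any fixed factor of the form $C\Delta_{2n}^{-C}$ is at most $J_n$ for all $n\ge1$ once $R$ is small. We use this to absorb such factors into $\lambda_n^{-O(\kappa)}$.

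The \emph{cells} of generation $2n-1$ are the cubes of the grid $\lambda_n\mathbb Z^{d-1}$ that meet $[-\epsilon_n,\epsilon_n]^{d-1}$. The cells of generation $2n$ are those among them of the form $[i\lambda_n,(i+1)\lambda_n]\times[0,\lambda_n]^{d-2}$.

The tree has generations $0,\dots,G$, and its root has profile $0$. Each node $w$ of generation $g-1$ has $J_n$ children in each cell of generation $g$, where $n=\lceil g/2\rceil$. Each child $v$ receives an independent point $z_v$, uniform in its cell, and the profile
\[
u_v:=u_w+z_v\cdot\psi_g .
\]
Thus $w$ has at most $\lambda_n^{-O(\kappa)}$ children. The bumps have disjoint supports, so
\begin{equation}\label{eq:small}
\|u_v\|_{C^m}\le C\sup_n\epsilon_n\Delta_{2n}^{-m}\le R^{1/2}\le\theta^2 .
\end{equation}
The tree does not depend on $\phi$. For $\phi\in\cF$ we write $x_v=x[u_v]$ and $\xi_v=x_v^0$. Each step is injective, so from slab $g$ onward $x_v$ coincides with the trajectory of the ancestor of $v$ in generation $g$.

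\begin{lemma}\label{lem:geom}
There is $C_1\ge1$ such that the following hold for every realization of the tree, every $\phi\in\cF$ and $1\le n\le G/2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Let $w$ be in generation $2n-2$ and $|\xi-\xi_w|\le C_1\lambda_{n-1}$. There are cells of generations $2n-1$ and $2n$ such that every grandchild $v$ of $w$ through these cells has $|\xi-\xi_v|\le C_1\lambda_n$.
\item A ball of radius $\epsilon_n$ contains $\xi_v$ for at most $\lambda_n^{-O(\kappa)}$ nodes $v$ of generations $2n-1$ and $2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in[-2\epsilon_n,2\epsilon_n]^d$ let $\Xi(z)=x^0[u_w+z\cdot(\psi_{2n-1},\psi_{2n,1})]$. Lemma~\ref{lem:sep}(iii) gives
\begin{equation}\label{eq:Xi}
|\Xi(z)-\Xi(z')|\ge c\Delta_{2n}^d|z-z'| .
\end{equation}
A pair of cells corresponds to a grid cube of side $\lambda_n$ in the variable $z$. By \eqref{eq:lip}, $|\xi_v-\Xi(z)|\le C_1\lambda_n$ for each $z$ in this cube and each grandchild $v$ through the pair. This defines $C_1$.

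\step{Part i} By \eqref{eq:Xi} and invariance of domain, $\Xi(B_{\epsilon_n})$ contains the ball of radius $c\Delta_{2n}^d\epsilon_n$ around $\xi_w$. This radius exceeds $C_1\lambda_{n-1}$. Take the pair of cells whose cube contains a preimage of $\xi$.

\step{Part ii} Let $W_n$ be the largest number of nodes of generation $2n$ with $\xi_v$ in one ball of radius $\lambda_n$, so that $W_0=1$. The grandparents of such nodes start in a ball of radius $C\epsilon_n$, so there are at most $CJ_n^dW_{n-1}$ of them. For each, \eqref{eq:Xi} allows at most $C\Delta_{2n}^{-d^2}$ pairs of cells, with $J_n^2$ grandchildren per pair. Hence $W_n\le J_n^{d+3}W_{n-1}$, and \eqref{eq:scales} gives the claim for generation $2n$. It follows for generation $2n-1$ because each such node starts within $C\epsilon_n$ of its children.
\end{proof}

\subsection{One tree for all fields}

Nodes of generation $G$ are \emph{leaves}. Write $\lambda=\lambda_{G/2}$, $\epsilon=\epsilon_{G/2}$ and $\rho=\lambda^\sigma$. As $\eta\to0$,
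\begin{equation}\label{eq:tiny}
\log(1/\lambda)\ \text{ grows faster than every power of }1/\eta .
\end{equation}
For a leaf $v$ and $z=(z_0,\dots,z_{d-1})\in[-\epsilon,\epsilon]^d$, define $y_v^j(z)$, $0\le j\le d$, by
\[
y^{j+1}=y^j+\eta(1+z_j)\phi_j(y^j),\qquad y^d=x_v^d .
\]
The point $y_v^j(z)$ depends only on $z_j,\dots,z_{d-1}$. Let $\Sigma_v^j$ be the set of its values.

Fix an order on each generation, independent of the points $z_v$. Given $\phi$, we define \emph{clear} nodes as follows.
\begin{itemize}[leftmargin=2em]
\item The root is clear.
\item A node $w$ of generation $1\le g<G$ is clear if $|x_v^\ell-x_{v'}^{\ell'}|>\rho_{\lceil g/2\rceil}$ for every child $v$ of $w$, every child $v'$ of an earlier node of generation $g$, and all $\ell,\ell'$ with $x_v^\ell$ in slab $g+1$.
\item A leaf $v$ is clear if $\dist(\Sigma_v^j,\Sigma_{v'}^j)>\rho$ for all earlier leaves $v'$ and all $1\le j<d$.
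\end{itemize}
A node is \emph{good} if it and all its ancestors are clear. Both conditions are open in $\phi$.

\begin{proposition}\label{prop:tree}
There is a realization of the tree such that, for every $\phi\in\cF$, every node other than a leaf has a clear child in every cell. In particular, for every $\phi\in\cF$, each point of $B_R$ is within $C_1\lambda$ of $\xi_v$ for some good leaf $v$.
\end{proposition}

\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:geom}(i). For the first, call a node \emph{very clear} if it passes its test with the required distance doubled and, for a node other than a leaf, with the slab enlarged by $\rho_{\lceil g/2\rceil}$. In Steps 1 and 2 we fix $\phi$ and condition on all random points except that of one node. We show that this node is very clear with probability at least $1/2$.

\step{Step 1} Let $w$ be in generation $1\le g<G$, with parent $\bar w$, and let $n=\lceil g/2\rceil$. Choose a set $\Lambda$ of at most $C/\rho_n$ indices whose times come within $\rho_n$ of every $t_\ell$. If $w$ is not very clear, then one of its children $v$ has a point in the enlarged slab within $C\rho_n$ of a point $y=x_{v'}^{\ell'}$. Here $\ell'\in\Lambda$, and $v'$ is a child of an earlier node $w'$.

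We count the possible pairs $(v,y)$. The point $y$ lies within $C\epsilon_n$ of the trajectory $x_{\bar w}$, hence in one of $C/\lambda_n$ fixed balls of radius $C\epsilon_n$. It also lies within $C\rho_n$ of slab $g+1$. So up to step $\ell'$ the trajectory $x_{v'}$ has felt only the bumps of that slab, and $|X_{\ell'}^{-1}(y)-\xi_{w'}|\le C\epsilon_n$. For each ball and each $\ell'$, Lemma~\ref{lem:geom}(ii) leaves $\lambda_n^{-O(\kappa)}$ choices of $w'$. There are therefore at most $\rho_n^{-1}\lambda_n^{-1-O(\kappa)}$ pairs $(v,y)$, in a list that does not depend on $z_w$.

Fix a pair. Two values of $z_w$ give profiles $u_v$ that differ only in slab $g$. If both values produce the near encounter with $y$, Lemma~\ref{lem:sep}(ii) shows that they are within $C\Delta_g^{-d}\rho_n$ of each other. Since $z_w$ is uniform in a $(d-1)$-dimensional cube of side $\lambda_n$, the failure probability is at most
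\[
\rho_n^{-1}\lambda_n^{-1-O(\kappa)}(\rho_n/\lambda_n)^{d-1}=\lambda_n^{\beta(d-2)-d-O(\kappa)}\le\tfrac12 .
\]

\step{Step 2} Let $v$ be a leaf with parent $w$. Take the vectors $b_j$ along $x_w$, and let $\nu$ correspond to $\mathcal N=\{1,\dots,d-1\}$. An earlier leaf $v'$ can make $v$ fail only if $|\xi_{v'}-\xi_w|\le C\epsilon$. There are at most $\lambda^{-O(\kappa)}$ such leaves. The profiles vanish during the first $d$ steps, so for these leaves, and for $v$ itself, Taylor expansion gives
\[
X_j^{-1}(y_{v'}^j(z))=\xi_{v'}-\eta\sum_{i=j}^{d-1}z_ib_i+O(\epsilon^2).
\]
For $j\ge1$ the sum is annihilated by $\nu$. Since $\sigma\le3/2$, we have $\epsilon^2/\Delta_G\le\rho$. Failure due to $v'$ thus implies $|\nu\cdot(\xi_v-\xi_{v'})|\le C\rho$. On the other hand, \eqref{eq:lip} and \eqref{eq:lin} give
\[
\nu\cdot(\xi_v-\xi_w)=-z_v\cdot\Bigl(\eta\sum_j\psi_G(x_w^j)\,\nu\cdot b_j\Bigr)+O(\epsilon^2/\Delta_G).
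\]
Each entry of the vector in parentheses is at least $c\Delta_G$, by Lemma~\ref{lem:class}(iii) and \eqref{eq:bump}. So failure due to $v'$ confines $z_v$ to a strip of width $C\rho/\Delta_G$. The total failure probability is at most $\lambda^{\sigma-1-O(\kappa)}\le1/2$.

\step{Step 3} Whether a node is very clear does not depend on the points of later nodes in its generation. Hence, for fixed $\phi$, the $J_n$ children of a given node in a given cell all fail with probability at most $2^{-J_n}$.

By Lemma~\ref{lem:diff}(iv) and \eqref{eq:m}, $\cF$ contains a $c\rho_n$-net of cardinality at most $\exp(J_n^{1/2})$. Trajectories and the maps $y_v^j$ are $C$-Lipschitz in $\phi$, and $\rho\ge\rho_{G/2}$. So a node of generation $2n-1$ or $2n$ that is very clear at a net point is clear for all fields within $c\rho_n$ of it. These two generations have at most $\lambda_n^{-C}$ nodes by Lemma~\ref{lem:geom}(ii). The probability that the proposition fails is therefore at most
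$\sum_{n\ge1}\lambda_n^{-C}\exp(J_n^{1/2})\,2^{-J_n}$, which is less than $1$ for small $R$.
\end{proof}

We fix such a realization from now on.

\subsection{Turning the density into atoms}\label{sec:capture}

For a leaf $v$, the map $z\mapsto y_v^0(z)$ has bounded second derivatives. Its differential at $0$ has columns $-\eta b_0,\dots,-\eta b_{d-1}$, taken along $x_v$. Lemma~\ref{lem:class}(iii) with $\mathcal N=\{0,\dots,d-1\}\setminus\{i\}$ gives $|\sum_jz_jb_j|\ge c\eta^{d-1}|z_i|$. Since $\epsilon\ll\eta^d$,
\begin{equation}\label{eq:y0}
|y_v^0(z)-y_v^0(z')|\ge c\eta^d|z-z'| .
\end{equation}
By invariance of domain, $\Sigma_v^0$ contains the ball of radius $c\eta^d\epsilon$ around $\xi_v$. By \eqref{eq:tiny}, this radius is much larger than $\lambda$.

Let $Q$ be a cube of the grid $\lambda\mathbb Z^d$ that meets $B_R$. By Proposition~\ref{prop:tree}, the open sets
\[
\{\phi\in\cF:\ v\text{ is good and }\dist(\xi_v,Q)<2C_1\lambda\},
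\]
indexed by the leaves, cover $\cF$. Let $\chi_{v,Q}$ be a continuous partition of unity subordinate to this cover. Given $\phi$, cut $Q$ into parallel slices $Q_v$ of thickness $\lambda\chi_{v,Q}(\phi)$, in the order of the leaves. At most $\lambda^{-O(\kappa)}$ slices have positive thickness. Every point of such a slice $Q_v$ equals $y_v^0(z)$ for a unique $z$.

For $1\le j\le d$, put
\[
P_j:=\bigcup_{\text{leaves }v}\Bigl(\bigcup_{j\le i<d}\Sigma_v^i\ \cup\ \{X_\ell(\xi_v):d\le\ell\le L\}\Bigr).
\]
We say that $\xi=y_v^0(z)\in Q_v$ is \emph{captured by $v$} if
\begin{equation}\label{eq:capt}
\dist(\xi,\partial Q_v)>\rho,\qquad\dist(y_v^j(z),P_{j+1})>\rho\quad(0\le j<d).
\end{equation}

\begin{lemma}\label{lem:lost}
For every $\phi\in\cF$, the set $E\subset B_R$ of points that are not captured has $q_0(E)\le\eta^{m+1}$.
\end{lemma}

\begin{proof}
The first condition in \eqref{eq:capt} removes volume at most $\rho\lambda^{d-1-O(\kappa)}$ from each cube. For the second, fix $Q_v$ and $j$. The set $P_{j+1}$ is a union of pieces indexed by a leaf $v'$ and a step $i>j$. Such a piece comes within $\rho$ of $\Sigma_v^j$ only if $|\xi_{v'}-X_i^{-1}(X_j(\xi_v))|\le C\epsilon$. By Lemma~\ref{lem:geom}(ii) and \eqref{eq:tiny}, at most $\lambda^{-O(\kappa)}$ pieces do so. Each is covered by $C(\epsilon/\rho)^{d-j-1}$ balls of radius $\rho$.

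The point $\xi$ is a $C$-Lipschitz function of $(y^j,z_0,\dots,z_{j-1})$. So the points $\xi$ for which $y^j$ is within $\rho$ of one such ball fill volume at most $C(\epsilon/\rho)^j\rho^d$. In total we again remove volume at most $\rho\lambda^{d-1-O(\kappa)}$ from each cube. Hence $E$ has volume at most $\lambda^{\sigma-1-O(\kappa)}\le\lambda^{(\sigma-1)/2}$.

The density $p_0$ is bounded, and the data processing inequality gives
$q_0(E)\log(1/p_0(E))\le\KL(q_0\|p_0)+\log2$. Now apply \eqref{eq:tiny}.
\end{proof}

Let $\delta'=\min\{\delta,1\}/10$. Let $\cA$ be the set of functions $a$ with $\|a-1\|_\infty\le\delta'$, $[a]_\alpha\le\delta'$, and $a=1$ outside $B_2$. It is convex and compact in the supremum norm, and its elements satisfy $\|\log a\|_{C^\alpha}\le\delta$. Let $\cA(\phi)$ consist of those $a\in\cA$ such that, whenever $y_v^0(z)$ is captured by $v$,
\begin{equation}\label{eq:values}
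a(y_v^j(z))=1+z_j\quad(0\le j<d),\qquad a(x_v^\ell)=1+u_v(x_v^\ell)\quad(d\le\ell\le L).
\end{equation}

\begin{lemma}\label{lem:ext}
Each $\cA(\phi)$ is convex and nonempty, and $\phi\mapsto\cA(\phi)$ has closed graph.
\end{lemma}

\begin{proof}
Convexity is clear. The slices and the sets $P_j$ depend continuously on $\phi$, and the inequalities \eqref{eq:capt} are strict. A point captured by $v$ is therefore still captured by $v$ for nearby fields, with $z$ varying continuously. So \eqref{eq:values} passes to limits, and the graph is closed.

Call the points in the first part of \eqref{eq:values} \emph{early} and those in the second part \emph{late}. We claim that the values prescribed at two points at distance $r$ differ by at most $\delta'r^\alpha$. In particular they agree when $r=0$.

\step{Case 1} Both points are late, and they do not lie in a common slab. Then both profiles vanish at some first coordinate between the two points, endpoints included. By \eqref{eq:small}, the values differ by at most $R^{1/2}r$.

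\step{Case 2} Both points are late and lie in slab $g$. Replace the two leaves by their ancestors in generation $g$. This changes neither the points nor the values. Suppose first that these ancestors have different parents. Both parents are clear, so $r>\rho_n$ with $n=\lceil(g-1)/2\rceil$. The values differ by at most
\[
C\epsilon_n\le C\lambda_n^{1-2\kappa-\alpha\beta}r^\alpha .
\]
If they have the same parent, let $n=\lceil g/2\rceil$. The values differ by at most $|f_\ell|+R^{1/2}r$, with $f_\ell$ as in Lemma~\ref{lem:sep}(i). That lemma and $|f_\ell|\le C\epsilon_n$ give
\[
|f_\ell|\le C\epsilon_n^{1-\alpha(1+2/m)}\Delta_g^{-d\alpha}r^\alpha .
\]
In both situations the factor in front of $r^\alpha$ tends to $0$ with $R$, uniformly in $n$.

\step{Case 3} One point is $y_v^j(z)$. If the other is late and has reached the slabs, then $r\ge c$ and the values differ by at most $2R^{1/2}$. If the other is $y_v^j(z')$, apply \eqref{eq:y0} after setting the coordinates of index less than $j$ to zero. This gives $|z_j-z'_j|\le C\eta^{-d}r$, and hence $|z_j-z_j'|\le C\epsilon^{1-\alpha}\eta^{-d\alpha}r^\alpha$.

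In all remaining situations $r>\rho$. For different steps this is the second condition in \eqref{eq:capt}. For different leaves at step $0$ it is the first condition. For different leaves at a common step $j\ge1$ it holds because the leaves are clear. The values then differ by at most $2\epsilon\le2\lambda^{1-2\kappa-\alpha\sigma}r^\alpha$.

\medskip
This proves the claim for small $R$ and $\eta$. All these points lie in $B_1$ and all values are within $R^{1/2}$ of $1$, so we may also prescribe the value $1$ outside $B_2$. McShane's extension $x\mapsto\inf_y\{a(y)+\delta'|x-y|^\alpha\}$, with $y$ ranging over the prescribed points, preserves the values and the H\"older bound \cite{McShane}. Truncating it to $[1-\delta',1+\delta']$ gives an element of $\cA(\phi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\step{Step 1} For $(\phi,a)\in\cF\times\cA$, let $Y^0(\xi)=\xi$ and $Y^{\ell+1}=Y^\ell+\eta a(Y^\ell)\phi_\ell(Y^\ell)$. Define
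\[
\mathcal T(\phi,a)_\ell:=\int a(Y^\ell(\xi))K(\cdot,Y^\ell(\xi))\,q_0(\xi)\,d\xi .
\]
This is a continuous map into $\mathcal K^{L+1}$. We show that $\mathcal T(\phi,a)\in\cF$ when $a\in\cA(\phi)$.

In that case, by \eqref{eq:values}, a point captured by $v$ follows $y_v^j(z)$ for $d$ steps and $x_v^\ell$ afterwards. Let $v(\xi)$ be the capturing leaf, or the root if $\xi$ is not captured. Let $\tilde\phi$ be the $q_0$-average of the fields generated by the trajectories $x_{v(\xi)}$. These start in $B_{2R}\subset B_{\theta^2}$. By Lemma~\ref{lem:class}(ii), $\tilde\phi$ satisfies \eqref{eq:class} with $M_j-1$ and $\theta/2$. By Lemma~\ref{lem:lost},
\[
\|\mathcal T(\phi,a)_\ell-\tilde\phi_\ell\|_{C^m}\le C(\epsilon+\eta^{m+1})\le C\eta^{m+1}.
\]
The differences of this error up to order $m$ are $O(\eta)$. Hence $\mathcal T(\phi,a)\in\cF$.

\step{Step 2} We use the Kakutani-Fan-Glicksberg theorem \cite{Glicksberg}: a set-valued self-map of a nonempty compact convex subset of a Banach space has a fixed point if its graph is closed and its values are nonempty and convex. Let $\Pi$ be the nearest point projection from $(\cH^d)^{L+1}$ onto $\cF$. By Lemma~\ref{lem:ext}, the theorem applies on $\cF\times\cA$ to
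\[
(\phi,a)\longmapsto\{\Pi\mathcal T(\phi,a)\}\times\cA(\phi).
\]
At a fixed point $a\in\cA(\phi)$, so Step 1 gives $\phi=\mathcal T(\phi,a)$. Put $U=U_0+\log a$. By induction on $\ell\le L$, the iterates \eqref{eq:alg} satisfy $q_\ell=(Y^\ell)_\#q_0$ and $\phi[q_\ell]=\phi_\ell$.

\step{Step 3} Every captured point arrives at $X_L(0)$ at step $L\le1/\eta$. So $q_L$ has an atom of mass at least $1-\eta$. A pushforward cannot split an atom, which proves (i).

For $\ell\le L$, \eqref{eq:diag} and \eqref{eq:class} give $\div\phi[q_\ell](\gamma(t_\ell))\ge(h-\theta)d$. For $\ell>L$, evaluate the divergence at the atom. The atom contributes at least $(1-\delta')(1-\eta)hd$, and the remaining mass contributes $O(\eta)$. In both cases the divergence is at least $\frac34hd$ at some point. By \eqref{eq:repr}, $\|\phi[q_\ell]\|_{\cH^d}^2\ge\frac9{16}hd$, which proves (ii). \qed

\section{Finite particles and the continuous flow}\label{sec:limits}

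Let the anchors range over a uniformly bounded set of continuous functions. Then $\phi[q]\in\cH^d$ and one step of \eqref{eq:alg} depend continuously on $(a,q)$, for locally uniform convergence of $a$ and weak convergence of $q$.

\subsection{Proof of Corollary~\ref{cor:part}}

Take $U$ from Theorem~\ref{thm:main} and mollify $U-U_0$. This does not increase its $C^\alpha$ norm. By continuity, a fine enough mollification keeps $\KSD_a^2(q_\ell\|p)\ge hd/3$ for all $\ell\le\bar L$. Almost surely $\mu_0^N\to q_0$ weakly. The empirical measures also follow \eqref{eq:alg}, so the same continuity gives the claim. \qed

\subsection{Proofs of Corollary~\ref{cor:flow} and Proposition~\ref{prop:pos}}

Consider iterations from $q_0$ with stepsizes $\eta_i\to0$ and uniformly bounded anchors $a_i\to a$, locally uniformly. Interpolate the particle paths linearly in time. Their speeds are bounded, so along a subsequence their laws converge to a law on paths, with marginals $q_t$. By the continuity above, the fields converge in $\cH^d$ to $\phi_t:=\phi[q_t]$ at each time. Passing to the limit in the integral equation shows that the limit law is carried by solutions of
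\begin{equation}\label{eq:ode}
\dot x=a(x)\phi_t(x).
\end{equation}
Thus $q_t$ solves \eqref{eq:flow}. The same compactness argument applies to a sequence of solutions obtained in this way.

If $a$ is smooth and $t\mapsto\phi_t\in\cH^d$ is any continuous curve, let $q_t$ be the image of $q_0$ under the flow of \eqref{eq:ode}. Liouville's formula gives, as in \cite[Theorem 1.1]{DBL},
\begin{equation}\label{eq:ent}
\KL(q_0\|p)-\KL(q_t\|p)=\int_0^t\!\!\int a\,(\div\phi_s-\nabla U_0\cdot\phi_s)\,dq_s\,ds=\int_0^t\langle\phi_s,\phi[q_s]\rangle_{\cH^d}\,ds .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Take the anchors of Theorem~\ref{thm:main} for a sequence $\eta_i\to0$. A subsequence converges uniformly to some $a\in\cA$. Put $U=U_0+\log a$. By Theorem~\ref{thm:main}(i), the limiting solution is a Dirac mass for every $t\ge1$.

For the second solution, mollify $\log a$. For each smooth anchor, the construction above gives a solution satisfying \eqref{eq:ent} with $\phi_s=\phi[q_s]$. Remove the mollification along a subsequence. The discrepancies and the initial KL divergences converge, and KL is jointly lower semicontinuous. This gives the stated inequality.
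\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Take $\eta_i\to0$ and $U_i\in\mathcal U$ attaining the upper limit. By the Arzel\`a-Ascoli theorem and the compactness argument above, we may pass to limits $U\in\mathcal U$, $q_s$ and $\phi_s$. The upper limit equals $t^{-1}\int_0^t\|\phi_s\|_{\cH^d}^2ds$.

Solutions of \eqref{eq:ode} are unique. Under the condition on $\omega$ this is Osgood's criterion. For $d=1$, the variable $y=\int_0^xdr/a(r)$ solves $\dot y=\phi_s(x(y))$, whose right side is Lipschitz in $y$.

Now mollify $\log a$ while keeping the curve $\phi_s$ fixed. By uniqueness the flows converge pointwise, so the right side of \eqref{eq:ent} converges to $\int_0^t\|\phi_s\|_{\cH^d}^2ds$. Each mollified target is at least $e^{-2\delta}p_0$, so the left side is at most $\KL(q_0\|p_0)+2\delta$.
\end{proof}

\appendix
\section{Proof for Section~\ref{sec:prelim}}\label{app}

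Lemma~\ref{lem:diff} collects discrete forms of classical facts. Part (iv) is a version of the Kolmogorov-Tikhomirov entropy bound. The use of divided differences and sign changes in Lemmas~\ref{lem:class} and~\ref{lem:sep} comes from the theory of Chebyshev systems \cite{KS}.

\step{Part i} Use induction on $j$, the discrete product rule, and the identity
\[
D[g_\ell(y^\ell)]=(Dg_\ell)(y^{\ell+1})+\int_0^1\nabla g_\ell\bigl((1-s)y^\ell+sy^{\ell+1}\bigr)Dy^\ell\,ds .
\]

\step{Part ii} Let $H=S^{1/(m+1)}$. If $H\le\eta$, then $|f_j|\le S/\eta\le S/H$. Otherwise, for integers $1\le s\le H/\eta$, the bound on $D^mf$ gives
\[
|f_j|\le\sum_{i=1}^m\binom mi|f_{j+is}|+C(s\eta)^m .
\]
Averaging over $s$ gives $|f_j|\le C(S/H+H^m)$.

\step{Part iii} If $i_0<\dots<i_j$ are consecutive, the divided difference equals $D^jf_{i_0}/j!$. Otherwise choose a missing index $i$ between $i_0$ and $i_j$. Then
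\[
(i_j-i_0)f[i_0,\dots,i_j]=(i-i_0)f[i_0,\dots,i_{j-1},i]+(i_j-i)f[i,i_1,\dots,i_j].
\]
Both new index sets have smaller diameter, so induction applies.

\step{Part iv} Let $H=r^{1/m}$. Cover $B_1$ by $CH^{-d}$ cubes of side $H$, and split the indices into at most $C/H$ blocks, each spanning time at most $H$. On each product of a block and a cube, Newton's formula in time and Taylor's formula in space approximate $\phi$ within $Cr$ by a polynomial of bounded degree with bounded coefficients. Round the coefficients to multiples of $r$, and keep one element of the set for each pattern that occurs. This is a $Cr$-net of the stated size. Rescaling $r$ finishes the proof. \qed

\end{document}
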